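\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\zR}{\mathbb R}
\newcommand{\zE}{\mathbb E}
\newcommand{\zP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Norming faces and the vertex problem on the cube]{Norming faces and the vertex problem for Gaussian polynomials on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous Polynomial, Norm Attainment, Cube, Gaussian Orthogonal Ensemble}
\subjclass[2020]{46G25, 60G15, 60B20}

\begin{abstract}
We study where a real $k$-homogeneous polynomial, chosen with the Gaussian measure of the Bombieri norm, attains its norm on the cube $[-1,1]^n$. For every fixed degree $k\geq 2$, the probability that this happens at a vertex stays bounded away from both zero and one as $n$ grows. For this measure, the vertex problem that goes back to Carando and Zalduendo thus has a negative answer. When first $n$ and then $d$ tend to infinity, the norming face has dimension $d$ with probability $3^{-d^2/4+o(d^2)}$. The mean relative loss incurred by maximizing only over the vertices has exact order $n^{-3/2}$.
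\end{abstract}

\maketitle

\section*{Introduction}

Carando and Zalduendo \cite{CZ} asked how large the set of homogeneous polynomials attaining their norm on a prescribed part of the unit sphere is, with $\ell_\infty^n$ as the main example. The resulting \emph{vertex problem} is whether the probability that a $k$-homogeneous polynomial attains its norm on $[-1,1]^n$ at a vertex tends to one with $n$. For $\ell_1^n$ the corresponding statement fails when $k=2$ \cite{PGV}, while for $k>2$ some vertex is a local maximum with probability tending to one \cite{PZ1}. Local maxima at vertices were studied further in \cite{PZ2}. Pinasco, Smucler and Zalduendo \cite{PSZ} showed that on the simplex they exist with probability tending to one when $k>4$, and named the dependence between different vertices as the obstacle on the cube. For the global optimum of a quadratic form on the standard simplex, see \cite{Chen}.

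The strongest result we know for the cube is due to Pinasco and Zalduendo \cite{PZ3}. Let $\Vert P\Vert_\infty$ and $V(P)$ be the maxima of $|P|$ over the cube and over its vertices, and let $W$ be the Gaussian measure of the Bombieri norm. They prove that for fixed $k$ the loss $1-V(P)/\Vert P\Vert_\infty$ is $O(n^{-1/2})$ in probability, and leave the vertex problem open.

Here we solve the problem for $W$ in every fixed degree $k\geq 2$. Almost every $P$ attains its norm at a single pair $\pm x$. Let $D(P)$ be the dimension of the \emph{norming face}, the face that has $x$ in its relative interior. We show that $D$ has bounded mean, and that each value $d\geq0$ keeps a positive probability as $n$ grows. In particular
$$
0<\liminf_{n\to\infty}W\big(V(P)=\Vert P\Vert_\infty\big)\leq\limsup_{n\to\infty}W\big(V(P)=\Vert P\Vert_\infty\big)<1 .
$$
Both the lower and the upper limit of $W(D=d)$ are $3^{-d^2/4+o(d^2)}$ as $d\to\infty$, so the leading rate does not depend on the degree. We also show that the mean of $1-V(P)/\Vert P\Vert_\infty$ is of order $n^{-3/2}$. We do not prove that $W(D=d)$ converges.

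The reason for these results is the following. Scale $P$ so that its second derivatives are of order one. At the best vertex, the derivatives along the edges are typically of order $\sqrt n$, but about $u^2$ of them are smaller than $u$, down to constant values of $u$. Hence there are boundedly many edges along which the curvature competes with the slope. This count was predicted for the Sherrington--Kirkpatrick spin glass, where it is called the linear pseudogap \cite{TAP,PP}. The idea of bounding it from above by changing several signs at once comes from that literature; see \cite{MW}. We prove what we need of it directly, by perturbing the polynomial in ways that preserve the optimality of a face and computing how the measure changes. The number $3^{-d^2/4}$ is the rate found by Dean and Majumdar \cite{DM} for a Gaussian symmetric matrix to be definite. That probability also governs the mean number of unconstrained local minima of a random polynomial \cite{DeMa}.

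Section 1 describes the measure and collects estimates for Gaussian polynomials and matrices. Section 2 introduces the perturbations and studies the derivatives at an almost norming vertex. Section 3 bounds the dimension of the norming face. In Section 4 we produce norming faces of every dimension and prove the main result, Theorem \ref{main}.

\section{Gaussian polynomials and Gaussian matrices}

The degree $k\geq2$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line, and $n$ is assumed large. We write $|x|$ and $|x|_1$ for the Euclidean and $\ell_1$ norms, and $\Vert A\Vert$ and $\Vert A\Vert_F$ for the operator and Frobenius norms. The restriction of $x$ to a set $I$ of coordinates is $x_I$, and $\nabla_I$, $\nabla^2_I$ are the corresponding parts of the gradient and the Hessian. The cube is $\cC=[-1,1]^n$. For nets, Gaussian concentration and Sudakov's inequality we refer to \cite{Ver}.

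The Bombieri norm of $P=\sum_{|\alpha|=k}a_\alpha x^\alpha$ is given by $\Vert P\Vert_B^2=\sum a_\alpha^2\,\alpha!/k!$, and $W$ is the associated standard Gaussian measure. It is convenient to work with
$$
H=n^{1-k/2}P,
$$
whose law we also call $W$. Its density is proportional to $\exp(-\Vert H\Vert_*^2/2)$, where $\langle\cdot,\cdot\rangle_*=n^{k-2}\langle\cdot,\cdot\rangle_B$. If $\phi$ is the symmetric $k$-linear form of $H$, then
\begin{equation}\label{repro}
\Big\langle H,\prod_{j=1}^k\langle a_j,\cdot\rangle\Big\rangle_B=\phi(a_1,\dots,a_k),\qquad
\Big\Vert\prod_{j=1}^k\langle a_j,\cdot\rangle\Big\Vert_B\leq\prod_{j=1}^k|a_j| .
\end{equation}
The convex function $\Vert\cdot\Vert_\infty$ is differentiable almost everywhere. Evaluation at a norming point, with the appropriate sign, is a subgradient. So the norming point is almost surely unique up to sign, and $D$ is well defined.

A \emph{Gaussian matrix} of size $s$ will mean $G=\theta A$ with $c\leq\theta\leq C$, where $A$ is a symmetric $s\times s$ matrix whose entries on and above the diagonal are independent centered normal variables, of variance $2$ on the diagonal and $1$ above it. In any orthonormal coordinates the coefficients of $H$ are independent, with variances $n^{2-k}k!/\alpha!$. Hence, if $c\sqrt n\leq|y|\leq\sqrt n$, the restriction of $\nabla^2H(y)$ to a subspace of $y^\perp$ is a Gaussian matrix, with $\theta^2=k(k-1)(|y|^2/n)^{k-2}$.

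Let $\cN$ be the cone of negative semidefinite matrices, and let $\dist$ denote Frobenius distance. We use the following known facts. The empirical spectral measure of $A/\sqrt s$ satisfies a large deviation principle at speed $s^2$ with a good rate function \cite{BAG}. The minimum of this function over the measures supported in $(-\infty,0]$ is $(\log3)/4$, and
\begin{equation}\label{DMrate}
\zP(A\in\cN)=3^{-s^2/4+o(s^2)} .
\end{equation}
The constant is computed in \cite{DM}; see \cite{BG} for a rigorous treatment of ensembles confined to a half-line.

\begin{lemma}\label{goe}
Let $G$ be a Gaussian matrix of size $s$.
\begin{enumerate}
\item $\zP(\Vert G\Vert\geq t)\leq e^{-ct^2}$ for $t\geq C\sqrt s$, and $\zP(\Vert G\Vert_F\geq t)\leq e^{-ct^2}$ for $t\geq Cs$.
\item We have
$$
\lim_{\ve\to0}\limsup_{s\to\infty}s^{-2}\log\zP\big(\dist(G,\cN)\leq\ve s\big)\leq-\tfrac14\log3 .
$$
If $0\leq\kappa_s=o(\sqrt s)$, then $\zP(G\leq-\kappa_s\mathrm{Id})\geq3^{-s^2/4+o(s^2)}$.
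\item Given $C_0>0$, there are $L_0,c_0>0$ such that, if $s=L\ell$ with integers $L\geq L_0$ and $\ell\geq L^2$, then
$$
\zP\big(G[\one_T,\one_T]\leq C_0\ell^{3/2}\text{ for all }T\text{ with }|T|=\ell\big)\leq2e^{-c_0Ls}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is standard. For the first claim of (2), apply the large deviation upper bound to the closed sets $\{\mu:\int (x^+)^2d\mu\leq C\ve^2\}$, and use that the rate function is good. For the second, (1) shows that \eqref{DMrate} remains true under the additional condition $\Vert G\Vert_F\leq Cs$. On that set, translation by $-\kappa_s\mathrm{Id}$ changes the density by a factor $e^{o(s^2)}$.

For (3), the diagonal of $G$ has Euclidean norm at most $\ell$, except with probability $e^{-c\ell^2}\leq e^{-cLs}$. It therefore suffices to treat the off-diagonal part $G^\circ$, with $C_0+1$ in place of $C_0$. A set $S$ of size $L_0\ell$ has at least $(cL_0)^{\ell/2}$ subsets $T$ of size $\ell$ with pairwise intersections of size at most $\ell/2$. The corresponding variables $G^\circ[\one_T,\one_T]$ have standard deviations and mutual $L^2$ distances of order $\ell$. By Sudakov's inequality, their maximum has mean at least $(C_0+2)\ell^{3/2}$ if the integer $L_0$ is large. By concentration, the event that $G^\circ[\one_T,\one_T]\leq(C_0+1)\ell^{3/2}$ for all $T\subset S$ of size $\ell$ has probability at most $e^{-c\ell}$.

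Finner's inequality \cite{Fin} says that if several events, each of probability at most $p$, are functions of independent variables, and each variable enters at most a fraction $\beta$ of the events, then their intersection has probability at most $p^{1/\beta}$. As $S$ varies we may take $\beta=(L_0/L)^2$, which gives (3).
\end{proof}

\begin{lemma}\label{good}
There is a set $\cG$, invariant under $H\mapsto-H$ and under the symmetries of the cube, with $W(\cG^c)\leq Ce^{-cn}$ and the following properties. For $H\in\cG$, $y,y'\in\cC$ and every $I$,
\begin{gather}
\Vert\nabla^jH(y)\Vert\leq Cn^{(3-j)/2}\qquad(j=0,1,2,3),\label{G1}\\
\Vert\nabla_I^2H(y)\Vert_F\leq C(\sqrt n+|I|),\label{G2a}\\
\Vert\nabla_I^2H(y)-\nabla_I^2H(y')\Vert_F\leq C\big(1+|I|/\sqrt n\big)|y-y'| .\label{G2}
\end{gather}
Moreover $V(H)\geq cn^{3/2}$, the norming point is unique up to sign, and $D(H)\leq C\sqrt n$.
\end{lemma}

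\begin{proof}
A union bound over nets shows that, with probability at least $1-e^{-n}$, all unit vectors $a_j$ and all $I$ satisfy $|\phi(a_1,\dots,a_k)|\leq Cn^{(3-k)/2}$ and
$$
\big\Vert\big(\phi(a_1,\dots,a_{k-2},e_i,e_j)\big)_{i,j\in I}\big\Vert_F\leq Cn^{1-k/2}(\sqrt n+|I|).
$$
Indeed, the nets have $e^{Cn}$ and $e^{C(n+|I|^2)}$ elements. This gives \eqref{G1}--\eqref{G2}. The bound on $V$ follows from Sudakov's inequality and concentration, applied to $e^{cn}$ vertices with pairwise inner products at most $n/2$ in modulus (compare \cite{PZ3}).

Suppose that these bounds hold and that $D\geq d=\lceil K\sqrt n\rceil$, where $K\geq1$. The norming point $x$ satisfies $|x|\geq c\sqrt n$, and $\pm\nabla^2_IH(x)\in\cN$ for some sign and some $I$ of size $d$. In a fixed grid of $(C/\ve)^n$ points of $\cC$ there is $y$ with $|y-x|\leq\ve\sqrt n$. By \eqref{G2}, the restriction of $\pm\nabla^2H(y)$ to a fixed $(d-1)$-dimensional subspace of $\zR^I\cap y^\perp$ is within $C\ve d$ of $\cN$. For a small $\ve$, independent of $K$, this has probability at most $e^{-cd^2}$ by Lemma \ref{goe}(2). Sum over $y$ and $I$, and take $K$ large.
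\end{proof}

\section{The cube and the derivatives at a vertex}

A \emph{marked face} is a pair $(\sigma,I)$, where $\sigma$ is a vertex and $|I|\leq n/4$. It determines the face $F=\{y\in\cC:y_i=\sigma_i\text{ for }i\notin I\}$. Whenever a marked face is fixed, we change the signs of the coordinates so that $\sigma=(1,\dots,1)$, and we put
\begin{gather*}
J=I^c,\qquad b=|J|,\qquad z=\one_J,\qquad R(y)=\langle z,y\rangle/b,\\
\lambda_i=\partial_iH(\sigma),\qquad N(u)=\#\{i\in J:\lambda_i\leq u\}.
\end{gather*}
Points of the cube are written $y=\sigma-v$ with $v\in[0,2]^n$, so that $1-R=|v_J|_1/b$. The modulus of a homogeneous polynomial is even, so it is enough to examine the half cube $\cC_+=\{y\in\cC:\langle\sigma,y\rangle\geq0\}$. There $-1/2\leq R\leq1$.

Our first perturbation changes the derivatives $\lambda_i$. For $a\in\zR^J$ and $h\geq 0$, let $\bar a=\sum a_i$ and
$$
Q_{a,h}(y)=R(y)^{k-1}\langle a,y\rangle+\big(h-(1-\tfrac1k)\bar a\big)R(y)^k .
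$$
This polynomial does not depend on $y_I$, and $\partial_iQ_{a,h}(\sigma)=a_i+kh/b$ for $i\in J$. Passing from $H$ to $H+Q$ multiplies the density of $W$ by $e^{-\chi(H,Q)}$, where
$$
\chi(H,Q)=\langle H,Q\rangle_*+\Vert Q\Vert_*^2/2 .
$$

\begin{lemma}\label{Q}
Let $h\geq16k|a|_1$ and $Q=Q_{a,h}$. For $y=\sigma-v\in\cC_+$,
\begin{equation}\label{peak}
Q(\sigma)-|Q(y)|\geq\langle a,v\rangle+h(1-R)/4 .
\end{equation}
Also $\Vert Q\Vert_*\leq C(|a|/\sqrt n+h/n)$, and if $H$ satisfies \eqref{G1}, then
\begin{equation}\label{cost}
\chi(H,Q)\leq C\Big(\frac{|\langle a,\nabla H(z)\rangle|}{n}+\frac{|a|^2}{n}+\frac h{\sqrt n}+\frac{h^2}{n^2}\Big).
\end{equation}
The first term on the right is at most $C|a|$.
\end{lemma}

\begin{proof}
With $q=Q(\sigma)=h+\bar a/k$, we have
$$
Q(y)=qR^k+R^{k-1}\big((1-R)\bar a-\langle a,v\rangle\big).
$$
On $[-1/2,1]$ one has $1-R^k\geq(1-R)/2$, $|1-R^{k-1}|\leq(k-1)(1-R)$ and $1+R^k\geq7/8$. Therefore
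\begin{align*}
q-Q(y)&\geq\langle a,v\rangle+(1-R)\big(q/2-(2k-1)|a|_1\big),\\
q+Q(y)&\geq\tfrac78q-\tfrac72|a|_1\geq2|a|_1+\tfrac38h ,
\end{align*}
and \eqref{peak} follows. The other claims follow from \eqref{repro} and \eqref{G1}.
\end{proof}

We will let $a$ depend on $H$. Suppose that $a_i=a_i(\lambda_i)$ for Lipschitz, piecewise smooth functions with $\inf a_i'>-1$, that $h$ is constant, and let $\Phi(H)=H+Q_{a,h}$. The pair $(\lambda_J,H-Q_{\lambda_J,0})$ is a linear system of coordinates. In it, $\Phi$ acts on each $\lambda_i$ separately and then translates. So $\Phi$ is injective, and
\begin{equation}\label{change}
W(\Phi(E))=\int_E\prod_{i\in J}\big(1+a_i'(\lambda_i)\big)\,e^{-\chi(H,Q_{a,h})}\,dW(H).
\end{equation}

Our second perturbation changes a block of the Hessian. Let $S\subset J$ have size $s\leq n/4$. The vectors
$$
f_i=e_i+g\quad(i\in S),\qquad g=-\frac zb+\frac{(1-s/b)^{-1/2}-1}{s}\Big(\one_S-\frac{sz}{b}\Big),
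$$
are orthonormal, supported on $J$ and orthogonal to $z$. The coordinates of $g$ have modulus at most $2/b$. Put
$$
G_S(H)=\big(\nabla^2H(z)[f_i,f_j]\big)_{i,j\in S},\qquad
M_A(y)=\tfrac12R^{k-2}\sum_{i,j\in S}A_{ij}\langle f_i,y\rangle\langle f_j,y\rangle .
$$
Then $G_S(H)$ is a Gaussian matrix independent of $H-M_{G_S(H)}$, and $M_A$ vanishes on $F$ together with its gradient. If $H$ satisfies \eqref{G1}, then $|\nabla^2H(z)g|\leq C$ and $\Vert\nabla^2H(z)-\nabla^2H(\sigma)\Vert\leq C\sqrt{|I|}$. Hence, for $x\in\zR^S$,
\begin{gather}
\Vert G_S(H)-\nabla_S^2H(z)\Vert_F\leq C\sqrt s,\label{cmp1}\\
\big|G_S(H)[x,x]-\nabla^2H(\sigma)[x,x]\big|\leq C\big(|x|_1|x|+\sqrt{|I|}\,|x|^2\big).\label{cmp2}
\end{gather}

Call $Q$ \emph{peaked} if $Q=\Vert Q\Vert_\infty$ on all of $F$. Call a set $\Omega$ of polynomials \emph{stable} if $\Omega+Q\subset\Omega$ for every peaked $Q$. By \eqref{peak}, the polynomial $Q_S=Q_{\one_S,16ks}$ is peaked. On $\cC_+$ we have $|\langle f_i,y\rangle|=|\langle f_i,v\rangle|\leq v_i+2(1-R)\leq5$, so
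$$
|M_A(y)|\leq\tfrac52\Vert A\Vert\big(|v_S|_1+2s(1-R)\big).
$$
Thus $5tQ_S+M_A$ is peaked whenever $\Vert A\Vert\leq2t$. This lets us replace a block of the Hessian by an independent one without leaving a stable set.

\begin{lemma}\label{swap}
Let $\Omega$ be stable, $1\leq s\leq n/4$, $\nu\geq s$, $t\geq C\sqrt s$ and $u,\chi_0\in\zR$. Let $\cA$ be a set of symmetric $s\times s$ matrices of norm at most $t$. For each $S\subset J$ of size $s$, let $E_S$ be a set of polynomials satisfying
\begin{gather*}
H+tQ_S\in\Omega,\qquad G_S(H)\in\cA,\qquad\max_{i\in S}\lambda_i\leq u,\\
N(u+6t)\leq\nu,\qquad\chi(H,6tQ_S)\leq\chi_0 .
\end{gather*}
Then, with $G$ distributed as $G_S(H)$,
$$
\sum_SW(E_S)\leq2\,(e\nu/s)^s\,e^{\chi_0}\,\zP(G\in\cA)\,W(\Omega).
$$
If $E_S\subset\cG$ and $t=O(\sqrt n)$, the condition on $\chi$ holds with $\chi_0=Ct\sqrt s$.
\end{lemma}

\begin{proof}
Let $G$ be independent of $H$, and note that $\zP(\Vert G\Vert\leq t)\geq1/2$. Consider the map
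$$
(H,G)\longmapsto\big(\widetilde H,G_S(H)\big),\qquad\widetilde H=H+6tQ_S+M_{G-G_S(H)} .
$$
Since $G_S(Q_S)=0$, this is a translation followed by an exchange of two independent matrices with the same law, and the exchange preserves the measure.

Suppose that $H\in E_S$ and $\Vert G\Vert\leq t$. Then $\widetilde H\in\Omega$. The derivatives of $\widetilde H$ are $\widetilde\lambda_i=\lambda_i+6t\one_S(i)+\zeta$ for $i\in J$, where $\zeta=96k^2ts/b$. Hence $\{i\in J:\widetilde\lambda_i\leq u+6t+\zeta\}$ contains $S$ and has at most $\nu$ elements. If $E_S'$ is the set of all $\widetilde H\in\Omega$ with this last property, we obtain
$$
\tfrac12e^{-\chi_0}W(E_S)\leq W(E'_S)\,\zP(G\in\cA).
$$
A polynomial belongs to at most $(e\nu/s)^s$ of the sets $E'_S$, which proves the inequality. The last assertion follows from \eqref{cost}.
\end{proof}

We say that $H$ is \emph{$m$-close} at $(\sigma,I)$ if $H\in\cG$, $|I|\leq m$ and
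$$
\Vert H\Vert_\infty-H(\sigma)\leq\min\big(m^{3/2},\Vert H\Vert_\infty/2\big).
$$
It is \emph{$m$-regular} if, in addition, the following two conditions hold.
\begin{itemize}
\item[(R1)] $N(u)\leq K_1u^2$ for all $u\geq\sqrt m$.
\item[(R2)] $\Vert\nabla_S^2H(\sigma)\Vert\leq K_2\sqrt{(j+1)s}$ for all integers $s\geq m$, $j\geq0$ and all sets $S\subset\{i\in J:\lambda_i\leq2^j\sqrt s\}$ with $|S|\leq s$.
\end{itemize}
These conditions become weaker as $m$ increases.

\begin{theorem}\label{regular}
There are constants $K_1,K_2,m_0$, depending only on $k$, such that for every marked face, every stable set $\Omega$ and every $m\geq m_0$,
$$
W(H\in\Omega:H\text{ is $m$-close but not $m$-regular})\leq e^{-m}W(\Omega).
$$
\end{theorem}

\begin{proof}
We begin with (R1). Let $L$ be a large integer, $K_1=8L$ and $m_0=L^2$. Let $\ell$ be the largest integer in $[m,n/(4L)]$ with $N(\sqrt\ell)\geq L\ell$. By considering $\lceil u^2\rceil$ and using $N\leq n$, we see that (R1) holds if there is no such $\ell$, and that otherwise $N(u)\leq8Lu^2$ for all $u>\sqrt\ell$.

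Suppose that $\ell$ exists, and choose $S\subset\{i\in J:\lambda_i\leq\sqrt\ell\}$ of size $s=L\ell$. For $T\subset S$ of size $\ell$ we have $H(\sigma-2\one_T)\leq H(\sigma)+\ell^{3/2}$. Taylor's formula, \eqref{G1} and \eqref{cmp2} then give
$$
G_S(H)[\one_T,\one_T]\leq C_0\ell^{3/2},
$$
with $C_0$ independent of $L$. Let $t=\alpha\sqrt s$, where $\alpha$ is the least number of the form $2^pC$, $p\geq0$, with $\Vert G_S(H)\Vert\leq t$. Then $t=O(\sqrt n)$. For given $\ell$ and $\alpha$, parts (1) and (3) of Lemma \ref{goe} show that $G_S(H)$ lies in a set of probability at most $2e^{-c(L+\alpha^2)s}$. Apply Lemma \ref{swap} with $u=\sqrt\ell$ and $\nu=8L(7t)^2$. The polynomials with these values of $\ell$ and $\alpha$ have measure at most
$$
4\exp\Big(s\big[\log(CL\alpha^2)+C\alpha-cL-c\alpha^2\big]\Big)W(\Omega)\leq e^{-s-\alpha}W(\Omega),
$$
if $L$ is large. The sum over $\alpha$ and $\ell\geq m$ is at most $e^{-m}W(\Omega)/2$.

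Now suppose that (R1) holds and that (R2) fails for $s,j,S$. If $K_2$ is large, \eqref{G1} forces $s\leq n/4$, and \eqref{cmp2} shows that $t/2\leq\Vert G_S(H)\Vert\leq t$ for some $t=2^pK_2\sqrt{(j+1)s}$ with $p\geq0$. Again $t=O(\sqrt n)$. Apply Lemma \ref{swap} to sets of size $|S|$, with $u=2^j\sqrt s$ and $\nu=K_1(u+6t)^2$. For given $|S|,s,j,p$ the measure is at most
$$
2(e\nu/s)^se^{Ct\sqrt s-ct^2}W(\Omega)\leq e^{C(j+1)s+Ct\sqrt s-ct^2}W(\Omega)\leq e^{-ct^2/2}W(\Omega).
$$
For large $K_2$ the sum over these parameters is at most $e^{-m}W(\Omega)/2$.
\end{proof}

For a regular polynomial, the error in the linear approximation at $\sigma$ can be bounded independently of $n$.

\begin{lemma}\label{taylor}
Let $H$ be $m$-regular and $s\geq m\geq1$. Put $\omega_i=(1+\lambda_i^+/\sqrt s)^{1/4}$ and $[x]=|\omega x|+s^{-1/2}|\omega x|_1$, where $\omega x$ is the coordinatewise product. Then
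\begin{equation}\label{bil}
|\nabla^2H(\sigma)[x,x']|\leq C\sqrt s\,[x][x']\qquad(x,x'\in\zR^J).
\end{equation}
If $v\in[0,2]^J$ and $|v|_1\leq s$, then $[v]+[v]^2\leq C\sum\omega_i^2v_i$, and
\begin{gather}
|H(\sigma-v)-H(\sigma)+\langle\lambda,v\rangle|\leq C\sum_i\Big(\sqrt s+s^{1/4}\sqrt{\lambda_i^+}\Big)v_i,\label{lin}\\
\Vert H\Vert_\infty-|H(\sigma-v)|\geq\tfrac12\langle\lambda^+,v\rangle-C\sqrt s\,|v|_1 .\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that $s$ is an integer. Suppose first that $x$ and $x'$ each have at most $s$ nonzero coordinates. Let $x^{(0)}$ be the part of $x$ on $\{\lambda_i\leq\sqrt s\}$ and, for $j\geq 1$, let $x^{(j)}$ be the part on $\{2^{j-1}\sqrt s<\lambda_i\leq2^j\sqrt s\}$. By (R2), applied with $2s$, and the Cauchy--Schwarz inequality,
$$
|\nabla^2H(\sigma)[x,x']|\leq C\sqrt s\sum_{j,l}\sqrt{(j+1)(l+1)}\,|x^{(j)}||x'^{(l)}|\leq C\sqrt s\,|\omega x||\omega x'| .
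$$
For general vectors we use a standard decomposition. Order the coordinates of $\omega x$ by decreasing modulus and cut them into blocks of length $s$. The Euclidean norms of the blocks add up to at most $[x]$, and \eqref{bil} follows.

With $X=\sum\omega_i^2v_i$ we have $|\omega v|^2\leq2X$, $|\omega v|_1^2\leq sX$ and $|\omega v|_1\leq X$. This gives the bound on $[v]$. Since $|v|^3\leq C\sqrt s|v|_1$, Taylor's formula gives \eqref{lin}.

Let $v'$ be the part of $v$ on $\{\lambda_i<0\}$. Applying \eqref{lin} to $v$ and to $v'$, we get
$$
H(\sigma-v)\leq H(\sigma-v')-\tfrac12\langle\lambda^+,v\rangle+C\sqrt s\,|v|_1 .
$$
This proves \eqref{stab} when $H(\sigma-v)\geq0$. Otherwise $Cn|v|\geq H(\sigma)\geq cn^{3/2}$, so $|v|_1\geq cn$. Then $\langle\lambda^+,v\rangle\leq Cn|v|\leq C|v|_1^{3/2}$, and the right side of \eqref{stab} is negative for a suitable $C$.
\end{proof}

We can now favor the face $F$ over its competitors, with a loss of measure that does not depend on $n$. For $u>0$ define the vector $\psi=\psi_u$ by
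$$
\psi_i=\frac{u^3}{(u+\lambda_i^+)^2}\qquad(i\in J).
$$
Note that $\psi_i\leq u$, and that
\begin{equation}\label{floor}
\tfrac12\lambda_i^++\eta\psi_i\geq\eta u/4\qquad(0<\eta\leq1).
\end{equation}

\begin{lemma}\label{boost}
Let $1\leq\sqrt m\leq u=O(\sqrt n)$ and $0<\eta\leq1/4$.
\begin{enumerate}
\item If $H$ is $m$-regular, then $|\psi|\leq Cu^2$ and $\sum_i|d\psi_i/d\lambda_i|\leq Cu^2$.
\item If $H$ is $m$-regular, every $v\in[0,2]^J$ satisfies
\begin{equation}\label{dich}
\langle\psi,v\rangle\geq c_1u\min(|v|_1,u^2)\quad\text{or}\quad\Vert H\Vert_\infty-|H(\sigma-v)|\geq2u|v|_1,
\end{equation}
where $c_1>0$ depends only on $k$.
\item Let $\Phi_{u,\eta}(H)=H+Q_{\eta\psi,h}$, where $h=C\eta u^2\sqrt n$ and $C$ is so large that $h\geq16k\eta|\psi|_1$ for $m$-regular $H$. Every set $E$ of $m$-regular polynomials satisfies
$$
W(\Phi_{u,\eta}(E))\geq e^{-C\eta u^2}W(E).
$$
\end{enumerate}
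\end{lemma}

\begin{proof}
By (R1), $\sum_i u^3/(u+\lambda_i^+)^3\leq C\sum_{j\geq0}8^{-j}N(2^ju)\leq Cu^2$, which gives (1). Part (3) follows from (1), \eqref{cost} and \eqref{change}.

For (2), take $s=\max(|v|_1,u^2)$. If the second inequality in \eqref{dich} fails, \eqref{stab} gives $\langle\lambda^+,v\rangle\leq C\sqrt s|v|_1$. The function $u^3/(u+x)^2$ is convex and decreasing for $x\geq0$. By Jensen's inequality,
$$
\langle\psi,v\rangle\geq c_1u^3|v|_1/s=c_1u\min(|v|_1,u^2).
$$
\end{proof}

\section{The dimension of the norming face}

Let $H\in\cG$ have norming point $x$ and norming face $F$, and let $I=\{i:|x_i|<1\}$. Define
$$
\Lambda(H)=\nabla_I^2|H|(x)\in\cN,\qquad\rho(H)=\max\big(D(H),\Vert\Lambda(H)\Vert_F\big).
$$
By Lemma \ref{good}, $\rho\leq K_0\sqrt n$ for a constant $K_0$. Suppose that $H(x)>0$ and $\rho\leq r$, where $r\geq1$. Since $\nabla_IH(x)=0$, \eqref{G2} shows that on $F$
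\begin{equation}\label{onF}
\Vert\nabla_I^2H-\Lambda\Vert_F\leq C\sqrt D,\qquad|\nabla_IH|\leq Cr^{3/2},\qquad H\geq\Vert H\Vert_\infty-Cr^2 .
\end{equation}
Let $\tau$ be the random vertex of $F$ with independent coordinates and mean $x$. Then
$$
\zE H(\tau)\geq H(x)-\tfrac12\sum_{i\in I}|\Lambda_{ii}|-CD^{3/2}.
$$
Hence some vertex $\sigma$ of $F$ satisfies
\begin{equation}\label{round}
\Vert H\Vert_\infty-H(\sigma)\leq Cr^{3/2}.
\end{equation}

The next lemma compares $\Lambda$ with an unconditioned Gaussian matrix.

\begin{lemma}\label{hess}
Let $C\leq r\leq2K_0\sqrt n$ and $1\leq d\leq r$. Let $\cA$ be an orthogonally invariant set of symmetric $d\times d$ matrices, and let $G$ be a Gaussian matrix of size $d$ with $\theta^2=k(k-1)$. Then
$$
W(H\in\cG:D=d,\ \rho\leq r,\ \Lambda\in\cA)\leq e^{-r^2/2}+e^{Cr^{3/2}}\,\zP\big(\dist(G,\cA)\leq C\sqrt d\big).
$$
\end{lemma}

\begin{proof}
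At the price of a factor $2$ we may assume $H(x)>0$. For a face $F$, let $\Omega_F$ be the set of $H$ that take the value $\Vert H\Vert_\infty$ in the relative interior of $F$. This set is stable, and $\sum_FW(\Omega_F)\leq2$. If $\sigma$ satisfies \eqref{round}, then $H$ is $r^2$-close at $(\sigma,I)$. By Theorem \ref{regular}, the polynomials that fail to be $r^2$-regular at such a marked face have total measure at most $2^{d+1}e^{-r^2}$. They account for the first term.

Fix a marked face $(\sigma,I)$ with $|I|=d$. Let $E_{\sigma,I}$ be the set of $H\in\Omega_F$ that belong to the event in the statement, satisfy \eqref{round}, and are $r^2$-regular at $(\sigma,I)$. For a large constant $K$, put
$$
\eta=r^{-1/2},\qquad t=K\min(r^{3/2},n/r),\qquad H_1=\Phi_{r,\eta}(H),\qquad H_2=H_1+tQ_I .
$$
Here $\Phi_{r,\eta}$ is built from the marked face $(\sigma,I)$, while $Q_I$ is built from $(\sigma,\emptyset)$.

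We claim that for $H\in E_{\sigma,I}$ the polynomial $H_2$ belongs to
$$
\Omega'_\sigma=\big\{H':\text{at most }r^{Cr}\text{ vertices }\tau\text{ satisfy }|H'(\tau)|\geq H'(\sigma)\big\}.
$$
Let $\tau=\sigma-v\in\cC_+$ be a vertex with $|H_2(\tau)|\geq H_2(\sigma)$. By \eqref{peak},
\begin{equation}\label{comp}
|H(\tau)|\geq H(\sigma)+\eta\langle\psi,v_J\rangle+t|v_I|_1 .
\end{equation}
In particular $\langle\psi,v_J\rangle\leq Cr^2$, by \eqref{round}. We also have
\begin{equation}\label{comp2}
\Vert H\Vert_\infty-|H(\sigma-v_J)|\leq r|v_J|_1+Cr^2 .
\end{equation}
Indeed, if $t=Kr^{3/2}$, then \eqref{comp} forces $v_I=0$ and \eqref{comp2} is clear. If $t=Kn/r$, it follows from \eqref{comp} and from
$$
|H(\tau)-H(\sigma-v_J)|\leq Cr^2+C\sqrt n\,|v_I||v_J|\leq Cr^2+r|v_J|_1+C\frac nr|v_I|_1,
$$
where we used \eqref{onF} and bounded the mixed second difference by \eqref{G1}.

Either alternative in \eqref{dich} now gives $|v_J|_1\leq Cr$. Then \eqref{stab} with $s=r^2$ and \eqref{comp2} give $\langle\lambda^+,v_J\rangle\leq Cr^2$. So the support of $v_J$ has at most $Cr$ elements and lies in $\{i\in J:\lambda_i\leq Cr^2\}$, a set of size at most $Cr^4$. There are at most $2^r$ choices for $v_I$, and the claim follows.

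The set $\Omega'_\sigma$ is stable for $(\sigma,\emptyset)$. Moreover $\sum_\sigma W(\Omega'_\sigma)\leq r^{Cr}$: among the vertices $\sigma$ with $H'\in\Omega'_\sigma$, consider the one where $H'$ is least.

We apply Lemma \ref{swap} at $(\sigma,\emptyset)$, with $\Omega=\Omega'_\sigma$, to the sets $\Phi_{r,\eta}(E_{\sigma,I})$ indexed by $S=I$. Since $\Vert H_1-H\Vert_*\leq C\sqrt n$, the polynomial $H_1$ satisfies \eqref{G1} with a larger constant. The difference $H_1-H$ does not depend on $y_I$. So \eqref{cmp1} and \eqref{onF} give
$$
\dist(G_I(H_1),\cA)\leq C\sqrt d,\qquad\Vert G_I(H_1)\Vert\leq Cr\leq t,\qquad|\nabla_IH_1(\sigma)|\leq Cr^{3/2}.
$$
The remaining derivatives at $\sigma$ have only increased. We may therefore take $u=Cr^{3/2}$ and, by (R1), $\nu=Cr^3$. Finally, $t\leq Kn/r$ and $t^2\leq K^2n\sqrt r$, so \eqref{cost} gives
$$
\chi(H_1,6tQ_I)\leq C\Big(\frac{tr^2}n+\frac{t^2r}n+\frac{tr}{\sqrt n}\Big)\leq Cr^{3/2}.
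$$
Lemmas \ref{boost}(3) and \ref{swap} yield
$$
\sum_IW(E_{\sigma,I})\leq e^{Cr^{3/2}}\,\zP\big(\dist(G,\cA)\leq C\sqrt d\big)\,W(\Omega'_\sigma),
$$
and it remains to sum over $\sigma$.
\end{proof}

\begin{theorem}\label{upper}
Let $k\geq2$ be fixed. For all $r\geq1$,
$$
W(D>r)+W\Big(1-\frac{V(H)}{\Vert H\Vert_\infty}>\Big(\frac rn\Big)^{3/2}\Big)\leq Ce^{-cr^2}+Ce^{-cn}.
$$
Moreover, $\limsup_{n}W(D=d)\leq3^{-d^2/4+o(d^2)}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $\ve$ be a small constant, and consider the $H\in\cG$ with $D=d$ and $r/2<\rho\leq r$. If $d\geq\ve r$, use Lemma \ref{hess} with $\cA=\cN$. If $d<\ve r$, use it with $\cA=\{A:\Vert A\Vert_F>r/2\}$. In both cases Lemma \ref{goe} bounds the Gaussian probability by $e^{-cr^2}$ for large $r$. Summing over $d$ and over dyadic values of $r$, we obtain
$$
W(H\in\cG:\rho>r)\leq Ce^{-cr^2}.
$$
The first claim follows from this, \eqref{round} and Lemma \ref{good}. For the second, take $r=Kd$ with $K$ a large constant, and $\cA=\cN$. Then
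$$
\limsup_nW(D=d)\leq Ce^{-cK^2d^2}+e^{C(Kd)^{3/2}}\,\zP\big(\dist(G,\cN)\leq C\sqrt d\big),
$$
and Lemma \ref{goe}(2) applies.
\end{proof}

\section{Attaining the norm as $n$ grows}

For the lower bounds we start from the best vertex. Let $\Theta_\sigma=\{H:H(\sigma)=V(H)\}$, a stable set for $(\sigma,\emptyset)$. Almost surely $V(H)$ is attained at exactly two vertices, and $W$ is symmetric, so $\sum_\sigma W(\Theta_\sigma)=1$. We may thus define a probability on pairs $(H,\sigma)$ by
$$
W^*(E)=\sum_\sigma W\big(H\in\Theta_\sigma:(H,\sigma)\in E\big).
$$
It agrees with $W$ on events that depend only on $\pm H$. In this section, regularity and $N(u)$ refer to $(\sigma,\emptyset)$ unless we say otherwise.

By Theorems \ref{regular} and \ref{upper}, there is a constant $m_1$ such that $H$ is $m_1$-regular with $W^*$-probability at least $3/4$. If $H\in\Theta_\sigma$ is $m_1$-regular, then \eqref{lin} with $v=2e_i$ gives
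\begin{equation}\label{neg}
\lambda_i\geq-C\quad\text{for all }i .
\end{equation}
We first show that (R1) has the right order. If the small derivatives became too sparse below some level, we could lower many of them and keep the vertex optimal, producing more measure than there is.

\begin{lemma}\label{many}
For every $u\geq C$ and all sufficiently large $n$,
$$
W^*\big(H\text{ is $m_1$-regular and }N(u)\geq cu^2\big)\geq1/2 .
$$
\end{lemma}

\begin{proof}
Since $|\lambda|\leq Cn$ on $\cG$, there is a power of two $U_1$, of order $\sqrt n$, with $N(U_1)\geq n/2$ on $\cG$. We will choose a small constant $\delta$, such that in particular $N(U_1)\geq\delta U_1^2$, and then a much smaller constant $\ve$. Until the last paragraph of the proof, $c$ and $C$ do not depend on $\delta$ or $\ve$. Let $E_U$ be the event that $H$ is $m_1$-regular and
$$
N(U)\geq\delta U^2,\qquad N(u')\leq4\delta u'^2\quad\text{for }\ve U\leq u'\leq U/2 .
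$$
We claim that, if $U\leq U_1$ is large in terms of $\ve$,
\begin{equation}\label{EU}
W^*(E_U)\leq e^{-\ell},\qquad\text{where }\ell=\lfloor\ve U^2\rfloor .
\end{equation}

Fix $\sigma$. Put $w=\ve^{1/8}U$, $\psi=\psi_U$ and $\eta=K\ve$, with a large constant $K$ independent of $\delta$ and $\ve$. For $S$ of size $\ell$, let $E_{U,S}$ be the set of $H\in\Theta_\sigma$ for which $E_U$ holds and $\lambda_i\leq U$ on $S$. Define $\Phi_S(H)=H+Q_{a,h}$, where
$$
a_i=\eta\psi_i\quad(i\notin S),\qquad a_i=2w-(1-w/U)\lambda_i\quad(i\in S),\qquad h=C\ve U^2\sqrt n .
$$
On $E_{U,S}$ we have $|a_i|\leq3U$ and $w\leq\lambda_i+a_i\leq3w$ for $i\in S$. By Lemma \ref{boost}(1), we can choose $C$ so that $h\geq16k|a|_1$.

We show that $\Phi_S(E_{U,S})\subset\Theta_\sigma$. By \eqref{peak}, it is enough to check, for every vertex $\sigma-v\in\cC_+$, that
$$
Z:=H(\sigma)-|H(\sigma-v)|+\langle a,v\rangle\geq0 .
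$$
Let $c_2<1$ be a constant so small that $H(\sigma-v)>0$ whenever $|v|_1\leq c_2U_1^2$. For $|v|_1\leq c_2U^2$, put $s=\max(|v|_1,\ve^2U^2)$. Then \eqref{lin} and \eqref{neg} give
\begin{equation}\label{Z}
Z\geq\sum_{i\notin S}\big(\tfrac12\lambda_i^++\eta\psi_i-C_1\sqrt s\big)v_i+\sum_{i\in S}\big(w-C_1s^{1/4}\sqrt U\big)v_i,
\end{equation}
with $C_1$ independent of $K$ and $c_2$. Put $L=4C_1+8$, and require $c_2\leq1/(4L^2)$ and $\delta\leq1/(32L^2)$. There are three cases.

\noindent
$\bullet$ If $|v|_1\leq\ve^2U^2$, all the coefficients in \eqref{Z} are nonnegative, by \eqref{floor}, provided that $K\geq4C_1$ and $\ve$ is small.

\noindent
$\bullet$ If $\ve^2U^2<|v|_1\leq c_2U^2$, then $s=|v|_1$ and $\ve U\leq L\sqrt s\leq U/2$. The coordinates with $\lambda_i\leq L\sqrt s$ contribute at most $8\delta L^2s\leq s/4$ to $|v|_1$. When $s\leq\ve^{3/5}U^2$, the coefficients in the second sum of \eqref{Z} are at least $w/2\geq L\sqrt s$. When $s>\ve^{3/5}U^2$, we have $|v_S|_1\leq2\ell\leq s/4$, and the second sum is at least $-2C_1\ve U^3\geq-s^{3/2}$. Either way, $Z\geq(L/4-C_1-1)s^{3/2}>0$.

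\noindent
$\bullet$ If $|v|_1>c_2U^2$, we use $\langle a,v\rangle\geq\eta\langle\psi,v\rangle-8\ve U^3$. Since $H\in\Theta_\sigma$, the first alternative of \eqref{dich} gives $Z\geq(c_1c_2K-8)\ve U^3$. The second gives $Z\geq2c_2U^3-m_1^{3/2}-8\ve U^3$. Both bounds are positive for suitable $K$, $\ve$ and $U$.

We now compare measures. By \eqref{cost}, Lemma \ref{boost}(1) and $U\leq C\sqrt n$, we have $\chi(H,Q_{a,h})\leq C\ell$ on $E_{U,S}$. Here the coordinates in $S$ contribute at most $C\ell U^2/n$ to each of the first two terms of \eqref{cost}. The Jacobian in \eqref{change} is at least $(w/U)^\ell e^{-C\ell}$. Hence
$$
W(\Phi_S(E_{U,S}))\geq(cw/U)^\ell\,W(E_{U,S}).
$$
Each $H\in\Theta_\sigma$ satisfying $E_U$ lies in at least $(\delta U^2/\ell)^\ell$ of the sets $E_{U,S}$. On the other hand, for a polynomial in $\Phi_S(E_{U,S})$, the set of coordinates with derivative at most $3w+kh/n$ contains $S$ and has at most $\ell+N(3w)\leq Cw^2$ elements. So a polynomial lies in at most $(Cw^2/\ell)^\ell$ of the images. Summing over $S$ and $\sigma$, we get
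$$
W^*(E_U)\leq\Big(\frac{Cw}{\delta U}\Big)^\ell=\big(C\ve^{1/8}/\delta\big)^\ell,
$$
which proves \eqref{EU} for small $\ve$.

Finally, let $H$ be $m_1$-regular, and let $U$ be the least power of two with $U\geq\ve u$ and $N(U)\geq\delta U^2$. For large $n$ we have $U\leq U_1$. If $U\geq u$, then $E_U$ holds. By \eqref{EU}, this has total probability at most $1/4$ when $u$ is large. If $U<u$, then $N(u)\geq\delta\ve^2u^2$.
\end{proof}

We now turn $d$ edges with small derivative into a norming face.

\begin{lemma}\label{lower}
There are numbers $q_d>0$, with $q_d\geq3^{-d^2/4+o(d^2)}$, such that for every $d\geq0$
$$
\liminf_{n\to\infty}W(D=d)\geq q_d\,e^{-C(d+1)^{3/2}}.
$$
Also, for large $n$, $W\big(1-V(H)/\Vert H\Vert_\infty\geq cn^{-3/2}\big)\geq c$.
\end{lemma}

\begin{proof}
Fix $d$. In this proof $n$ is large in terms of $d$, and the constants implicit in $O(\cdot)$ may depend on $d$. Put
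$$
m=K_3(d+1),\qquad\kappa=m^{3/8},\qquad u=K_4m^{3/4},
$$
with large constants $K_3$ and $K_4$. For $|I|=d$, let $E_{\sigma,I}$ be the set of $m_1$-regular $H\in\Theta_\sigma$ with $\lambda_i\leq\sqrt m$ on $I$. By Lemma \ref{many},
\begin{equation}\label{half}
\sum_{\sigma,I}W(E_{\sigma,I})\geq1/2 .
\end{equation}
Fix $(\sigma,I)$, and let $F,J,z,R,\psi=\psi_u$ refer to this marked face. Every $H\in E_{\sigma,I}$ is $m$-regular at both $(\sigma,\emptyset)$ and $(\sigma,I)$.

We first describe the construction. On $F$ we can write $H=H(z)+\sum_{j=1}^kp_j(y_I)$, where $p_j$ is $j$-homogeneous in $d$ variables. Under $W$, the polynomials $p_1,\dots,p_k$ and the remainder $H-\sum_jR^{k-j}p_j(y_I)$ are independent. Each $p_j$ is a standard Gaussian polynomial multiplied by a factor of order $n^{1-j/2}$. In particular, $\nabla^2p_2$ is a Gaussian matrix, with $\theta\geq1$.

Let $q_d=\zP(A\leq-2\kappa\,\mathrm{Id})$, with $A$ of size $d$ as in Section 1, and let $q_0=1$. Lemma \ref{goe}(2) gives the stated bound on $q_d$. Let $\mathcal T$ be the set of $(p_1,\dots,p_k)$ with the following properties.
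\begin{itemize}
\item $-B_d\,\mathrm{Id}\leq\nabla^2p_2\leq-2\kappa\,\mathrm{Id}$, where $B_d$ is independent of $n$ and so large that this has probability at least $q_d/2$.
\item The Hessian of $\sum_{j\geq3}p_j$ has norm at most $1$ on $[-1,1]^I$.
\item $\sum_jp_j$ has a critical point $x$ in $[1-\frac1m,1-\frac1{2m}]^I$.
\end{itemize}
The second property has probability tending to one. Given the first two, the map $x\mapsto-\nabla\sum_{j\geq2}p_j(x)$ is injective on $[-1,1]^I$, with Jacobian at least $1$. So the admissible coefficient vectors of $p_1$ fill a set of volume at least $(2m)^{-d}$, inside a ball of radius $O(1)$. Thus
$$
\zP(\mathcal T)\geq\tfrac14q_d\Big(\frac c{m\sqrt n}\Big)^d .
$$

For $H\in E_{\sigma,I}$, pass to $\Phi_{u,1/4}(H)=H+Q$. This does not change the $p_j$. Then replace $(p_j)$ by any $(\widetilde p_j)\in\mathcal T$. Let $\widetilde E_{\sigma,I}$ be the set of the resulting polynomials
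$$
\widetilde H=H+Q+\sum_{j=1}^kR^{k-j}(\widetilde p_j-p_j)(y_I).
$$
When $d=0$ there is nothing to replace. By \eqref{lin} and \eqref{neg},
\begin{equation}\label{flat}
\Vert H\Vert_\infty-Cm^{3/2}\leq H\leq\Vert H\Vert_\infty\quad\text{on }F .
\end{equation}
So every $p_j$ is bounded by $Cm^{3/2}$ on $[-1,1]^I$. In particular $p_1$ lies in a fixed set of probability at most $(Cm^{3/2}/\sqrt n)^d$. By independence and Lemma \ref{boost}(3),
\begin{equation}\label{gain}
W(\widetilde E_{\sigma,I})\geq\tfrac14q_d\,(cm^{-5/2})^d\,e^{-Cu^2}W(E_{\sigma,I})\geq q_d\,e^{-Cm^{3/2}}W(E_{\sigma,I}).
\end{equation}

It remains to locate the norm of $\widetilde H$. On $F$ its Hessian is at most $-\kappa\,\mathrm{Id}$, and its maximum is at $x^*=(x,\sigma_J)$. We claim that for all $y=\sigma-v\in\cC_+$,
\begin{equation}\label{margin}
\widetilde H(x^*)-|\widetilde H(y)|\geq\min\big(1,\ \tfrac\kappa4|y_I-x|^2+|v_J|_1\big).
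\end{equation}
Recall that the parameter $h$ of $Q$ is at least $c\sqrt n$. Let $c_3$ be a small constant. If $1-R\geq c_3$, then \eqref{peak} gives $|\widetilde H(y)|\leq\widetilde H(\sigma)-c_3h/4+O(1)$, which is enough.

Assume then that $1-R<c_3$. By \eqref{G1}, $H(y)\geq cn^{3/2}$. Since $\Vert\widetilde H-H\Vert_\infty=O(\sqrt n)$, also $\widetilde H(y)>0$. Replacing each $R^{k-j}$ by $1$ in the definition of $\widetilde H(y)$ causes an error $O(1-R)$, which is absorbed by the term $h(1-R)/4$ of \eqref{peak}. Therefore
$$
\widetilde H(y)\leq\widetilde H(\sigma-v_I)+\Gamma-\tfrac14\langle\psi,v_J\rangle,\qquad\text{where }\Gamma=H(y)-H(\sigma-v_I).
$$
As $\widetilde H(\sigma-v_I)\leq\widetilde H(x^*)-\frac\kappa2|y_I-x|^2$, it suffices to prove that
\begin{equation}\label{Gamma}
\Gamma-\tfrac14\langle\psi,v_J\rangle\leq\tfrac\kappa4|y_I-x|^2-\min(1,|v_J|_1).
\end{equation}

Suppose that $|v_J|_1>m$. Apply \eqref{dich} at $(\sigma,\emptyset)$ to the whole vector $v$. The coordinates in $I$ contribute at most $2du\leq c_1um/2$ to its first alternative, if $K_3$ is large. So either $\langle\psi,v_J\rangle\geq c_1um/2$ or $H(y)\leq\Vert H\Vert_\infty-2um$. By \eqref{flat}, the left side of \eqref{Gamma} is at most $Cm^{3/2}-cum$, which is less than $-1$ if $K_4$ is large.

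Suppose now that $|v_J|_1\leq m$. Expanding $\nabla H$ at $\sigma$, we have
$$
\Gamma\leq-\langle\lambda,v_J\rangle+\nabla^2H(\sigma)[v_I+\tfrac12v_J,v_J]+C|v|^2|v_J| .
$$
Use Lemma \ref{taylor} at $(\sigma,\emptyset)$ with $s=m$. We have $|v|\leq C\sqrt m$, $[v_I]\leq C|v_I|$ and $|v_I|\leq|y_I-x|+1$. Together with \eqref{neg}, this gives
\begin{align*}
\Gamma&\leq-\langle\lambda,v_J\rangle+C\sqrt m\,\big(|y_I-x|+1+[v_J]\big)[v_J]\\
&\leq-\langle\lambda,v_J\rangle+\tfrac\kappa4|y_I-x|^2+Cm^{5/8}\sum_{i\in J}\big(1+\lambda_i^+/\sqrt m\big)^{1/2}v_i\\
&\leq\tfrac\kappa4|y_I-x|^2-\sum_{i\in J}\big(\tfrac12\lambda_i^+-Cm^{3/4}\big)v_i .
\end{align*}
By \eqref{floor}, $\frac12\lambda_i^++\frac14\psi_i\geq u/16$. So \eqref{Gamma} holds if $K_4$ is large, and \eqref{margin} is proved.

Thus every polynomial in $\widetilde E_{\sigma,I}$ has norming face $\pm F$, and it belongs to at most $2^{d+1}$ of these sets. The first claim follows from \eqref{half} and \eqref{gain}. For $d=1$, \eqref{margin} shows that $\Vert\widetilde H\Vert_\infty-V(\widetilde H)\geq c$, while $\Vert\widetilde H\Vert_\infty\leq Cn^{3/2}$. This gives the second claim.
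\end{proof}

We can now answer the vertex problem.

\begin{theorem}\label{main}
Fix $k\geq2$, and let $P$ be a $k$-homogeneous polynomial on $\zR^n$ chosen with the Gaussian measure $W$ of the Bombieri norm.
\begin{enumerate}
\item There is $c>0$, depending only on $k$, such that for all large $n$ the probability that $P$ attains its norm on $[-1,1]^n$ at a vertex lies between $c$ and $1-c$.
\item The dimension of the norming face satisfies $\sup_n\zE D<\infty$, and $\liminf_nW(D=d)>0$ for every $d\geq0$. Moreover,
$$
\lim_{d\to\infty}\frac{\log\liminf_nW(D=d)}{d^2}=\lim_{d\to\infty}\frac{\log\limsup_nW(D=d)}{d^2}=-\frac{\log3}4 .
$$
\item There are $c,C>0$, depending only on $k$, such that for all large $n$
$$
cn^{-3/2}\leq\zE\Big(1-\frac{V(P)}{\Vert P\Vert_\infty}\Big)\leq Cn^{-3/2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
None of these quantities changes when $P$ is replaced by $H$. Almost surely, the norm is attained at a vertex if and only if $D=0$. So (1) follows from Lemma \ref{lower} with $d=0$ and $d=1$. The same lemma gives the lower bounds in (2) and (3). The upper bounds follow from Theorem \ref{upper}; for the two means, integrate its first inequality over $1\leq r\leq n$.
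\end{proof}

\end{document}
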